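# A FOURTH ORDER CRITERION FOR THE EXACT PENALTY PROPERTY AT SEMIDEFINITE CRITICAL POINTS OF A SINGLE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one equality or inequality constraint in a Hilbert space near a critical point of the constraint function. The function is of class $C^4$ and its Hessian is positive semidefinite, has closed range and, for an equality, is nonzero. Two explicit conditions on a cubic and a quartic form yield a locally exact penalty for every $C^{3,1}$ cost, whatever the dimension of the kernel of the Hessian. If the kernel is finite-dimensional, the constraint is $C^6$, and its second and third derivatives do not both vanish, the same conditions are necessary for exactness with all $C^4$ costs. This determines all single $C^6$ equality constraints in $R^n$ which are locally exact for every $C^4$ cost. In each finite corank $d\ge3$ the conditions hold for a generic cubic term.

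*Mathematics Subject Classification:* 49M30, 90C26, 90C30.

*Keywords:* Critical point, cubic form, exact penalty, Hilbert space, semidefinite Hessian.

## 1. Introduction and the main results

Exact penalization goes back to Eremin [7] and Zangwill [12]; for surveys see [3], [5]. It is usually derived from a linear error bound, which gives an exact penalty for every Lipschitz cost [4]. Zaslavski [13], [14] found that much less is needed when there is one constraint and the cost is smooth. His theorems allow the solution to be a critical point of the constraint, provided that the Hessian there is not semidefinite. The present paper treats the excluded points. For $C^4$ costs we obtain a necessary and sufficient condition, under the assumptions stated below. It shows that more degeneracy can help: exactness fails when the Hessian has corank at most one, but holds generically in every finite corank greater than two.

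Let $X\neq\{0\}$ be a real Hilbert space. Closed and open balls are denoted by $B(x,r)$ and $B^o(x,r)$, and by $B(r)$ and $B^o(r)$ if $x=0$. Derivatives are Fréchet derivatives, and $t_+=\max\{t,0\}$. Let $g$ be a real function defined near $\bar x\in X$, and let $c=g(\bar x)$. We study the problems

$$f(x)\to\min\quad\text{subject to}\quad g(x)=c, \tag{$P_e$}$$

$$f(x)\to\min\quad\text{subject to}\quad g(x)\le c. \tag{$P_i$}$$

The penalty term is $p=|g-c|$ for $(P_e)$ and $p=(g-c)_+$ for $(P_i)$.

We call the constraint *exact* at $\bar x$ for a class of costs if, whenever $f$ is in this class and $\bar x$ is a local solution, $\bar x$ is a local minimizer of $f+\lambda p$ for some $\lambda>0$.

For $f\in C^3(B^o(\bar x,r))$ let $\|f\|_r$ be the least $L\in[0,\infty]$ such that $f',f'',f'''$ are bounded in norm by $L$ and $f'''$ is $L$-Lipschitz. We call the constraint *uniformly exact* at $\bar x$ if for every small $r>0$ there are $\Lambda>0$ and $r'\in(0,r)$ such that

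$$f(x)+\Lambda\|f\|_r\,p(x)\ge f(\bar x),\qquad x\in B(\bar x,r'),$$

whenever $\|f\|_r<\infty$ and $\bar x$ minimizes $f$ over the feasible points of $B^o(\bar x,r)$. This implies exactness for $C^{3,1}$ costs, and so for $C^4$ costs.

The local content of [13], [14] is as follows. Let $g\in C^2$. The equality constraint is exact for $C^{1,1}$ costs if $g'(\bar x)\ne0$ or $g''(\bar x)$ is indefinite. The inequality constraint is exact for these costs if $g'(\bar x)\neq0$ or $g''(\bar x)$ is not positive semidefinite.

Other criteria do not decide the remaining case. Calmness and its relatives [3], [5], [10] characterize exactness for one given cost, but not through the derivatives of $g$. Error bounds and slope conditions (see [1] for a recent one) fail at the points considered here. The 2-regularity used in [2] fails along the kernel of the Hessian.

The closest results known to us are algebraic. Exactness for $(P_e)$ is immediate if $f-f(\bar x)$ is a sum of squares modulo $g-c$. Ruiz [11] and Fernando [8] determined the real analytic surface germs in $R^3$ on which every nonnegative analytic function is a sum of squares. This yields exactness for analytic costs at certain semidefinite points of corank two, such as the origin of $z^2=x^3+y^5$. In real dimension three or more there are always nonnegative functions which are not sums of squares [9].

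Our basic assumption is the following.

**(B1)** $g$ is of class $C^4$ near $\bar x$, $g'(\bar x)=0$, and $A=g''(\bar x)$ is positive semidefinite and has closed range.

For $(P_e)$ the negative semidefinite case is covered by replacing $g,c$ with $-g,-c$. Put $N=\ker A$ and $Z=N^\perp$, with orthogonal projections $\Pi_N,\Pi_Z$. The *corank* is $\dim N$. Write $g_j(y)=g^{(j)}(\bar x)[y,\dots,y]/j!$. For $v\in N$ define

$$T(v)=g_3(v),\qquad \omega(v)=-(A|_Z)^{-1}\Pi_Z\,g_3'(v),\qquad R(v)=g_4(v)-g_2(\omega(v)).$$

Thus $T$ and $R$ are the cubic and quartic terms of the Lyapunov–Schmidt reduction of $g$ to $N$. Their derivatives are taken in $N$.

**(B2)** $T$ cannot be written as $\ell q$, where $\ell$ is a continuous linear form on $N$, possibly zero, and $q$ is a continuous quadratic form satisfying $q(v)\ge\delta\|v\|^2$ on $N$ for some $\delta>0$.

**(B3)** There is $\kappa\in(0,1]$ such that every unit vector $v\in N$ satisfies $\|T'(v)\|\ge\kappa$ or $R(v)\le-\kappa$.

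Note that (B2) implies $T\ne0$ and $\dim N\ge2$. In finite corank, (B3) says that $R$ is negative at the nonzero critical points of $T$.

Our main results are Theorems 1.1 and 1.2.

**Theorem 1.1.** *Let (B1)–(B3) hold. Then the inequality constraint is uniformly exact at $\bar x$. If $A\ne0$, so is the equality constraint.*

**Theorem 1.2.** *Let (B1) hold and let $g$ be of class $C^6$ near $\bar x$. For $(P_e)$ suppose that $A\neq0$. For $(P_i)$ suppose that $A$ and $T$ are not both zero.*

1. *The constraint is uniformly exact at $\bar x$ if and only if (B2) and (B3) hold.*
2. *If $\dim N<\infty$, it is exact at $\bar x$ for $C^4$ costs if and only if (B2) and (B3) hold.*
3. *If $\dim N<\infty$ and it is exact at $\bar x$ for polynomial costs of degree at most three, then (B2) holds and $R(v)\le0$ whenever $T'(v)=0$.*
4. *If $3\le\dim N<\infty$, it is not exact at $\bar x$ for $C^3$ costs.*

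In finite dimensions these theorems give the following classification.

**Theorem 1.3.** *Let $X=R^n$ and let $g$ be of class $C^6$ near $\bar x$.*

*1. Suppose that $g$ is not constant near $\bar x$. The equality constraint is exact at $\bar x$ for $C^4$ costs if and only if $g'(\bar x)\neq0$, or $g''(\bar x)$ is indefinite, or $g''(\bar x)\ne0$ and one of $g,-g$ satisfies (B1)–(B3).*

*2. Suppose that $g'(\bar x),g''(\bar x),g'''(\bar x)$ are not all zero. The inequality constraint is exact at $\bar x$ for $C^4$ costs if and only if $g'(\bar x)\ne0$, or $g''(\bar x)$ has a negative eigenvalue, or $g$ satisfies (B1)–(B3).*

**Theorem 1.4.** *Let (B1) hold with $3\le\dim N<\infty$. If the complexification of $T$ has no nonzero critical point, then (B2) and (B3) hold, whatever $R$ is.*

The hypothesis of Theorem 1.4 excludes only the cubic forms with zero discriminant, which form a proper algebraic subset. For example, the constraint

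$$x_0^2+x_1^3+\dots+x_d^3=0$$

is exact at the origin for $C^4$ costs if and only if $d\ge3$, since (B2) fails for $d\le2$. An example of infinite corank covered by Theorem 1.1 is $x_0^2+\sum_{i\ge1}x_i^3=\|x\|^4$ in $\ell_2$.

The next result is global. Let $S$ be the feasible set and let $\theta=\inf\{f(x):x\in S\}$.

**Theorem 1.5.** *Let $g:X\to R^1$ be continuous, let $f:X\to R^1\cup\{\infty\}$ be lower semicontinuous and bounded from below, and let $\theta<\infty$. Suppose that:*

*(a) every sequence with $p(x_k)\to0$ and $\limsup f(x_k)\le\theta$ has a norm convergent subsequence;*

*(b) at each solution $\bar x$ with $g(\bar x)=c$, either $f$ and $g$ satisfy the local hypotheses of [13], [14] recalled above, or $f$ is $C^{3,1}$ near $\bar x$ and Theorem 1.1 applies to the constraint.*

*Then there is $\Lambda_0>0$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that, for all $\lambda\ge\Lambda_0$, each point $x$ with $f(x)+\lambda p(x)\le\inf(f+\lambda p)+\delta$ lies within distance $\epsilon$ of a solution of the constrained problem.*

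Condition (a) follows from the growth condition and the compactness assumption (A1) of [14], so Theorem 1.5 contains the main results of that paper. Unlike (A1), which makes a closed ball compact, it does not force $\dim X<\infty$.

Two finite-dimensional cases are not settled here. The first is an inequality constraint whose first three derivatives vanish. The second concerns $C^\infty$ or analytic costs. For these, Theorems 1.1 and 1.2 leave open the borderline case in which (B2) holds and the maximum of $R$ over the unit critical points of $T$ is zero.

The proof of Theorem 1.1 rests on two observations. Since $T$ is odd, a quadratic form which is nonnegative on $\{T<0\}$ is nonnegative on all of $N$. Once the cost has a positive semidefinite Hessian, one can apply a variational principle to the penalty function *divided by* $\|x-\bar x\|^3$.

## 2. Auxiliary results

In local arguments we take $\bar x=0$, $c=0$ and $f(0)=0$. The first lemma is a local form of the result of [13], [14]. We include a short proof.

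**Lemma 2.1.** *Let $g$ be $C^2$ near $0$, with $g(0)=0$, $g'(0)=0$ and $\langle g''(0)e,e\rangle<0$ for a unit vector $e$. For every small $r>0$ there are $\Lambda,r'>0$ with the following property. If $f'$ is $L$-Lipschitz on $B^o(r)$ and $f\ge0$ on $\{g=0\}\cap B^o(r)$, then $f+\Lambda Lg\ge0$ on $\{g\ge0\}\cap B(r')$.*

*Proof.* Choose $\beta>0$ and $s\in(0,r/2)$ with $\langle g''(y)e,e\rangle\le-\beta$ on $B(2s)$. Then $g(\pm se)<0$. Hence there is $r'<s$ such that $g(y\pm se)<0$ for $y\in B(r')$. If also $g(y)>0$, then $y$ lies between two zeros of $g$ on the segment $[y-se,y+se]$. The function $f+\beta^{-1}Lg$ is concave on this segment and nonnegative at both zeros. □

For a differentiable function $h$ put

$$Eh(y)=\langle h'(y),y\rangle-3h(y).$$

This operator annihilates cubic forms, changes the sign of quadratic forms and fixes quartic forms.

**Lemma 2.2.** *Let $0<r\le1$, $\sigma>0$ and $M=\|g\|_r<\infty$. Suppose that $g(0)=0$, $g'(0)=0$, $g''(0)$ is positive semidefinite, and every $y\in B^o(r)$ satisfies*

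$$\|g'(y)\|\ge\sigma\|y\|^2\quad\text{or}\quad Eg(y)\le-\sigma\|y\|^4. \tag{2.1}$$

*Then there is $\Lambda=\Lambda(r,\sigma,M)$ with the following property. If $\|F\|_r\le1$, $F(0)=0$, $F'(0)=0$, $F''(0)$ is positive semidefinite and $F\ge0$ on $\{g=0\}\cap B^o(r)$, then*

$$F+\Lambda g\ge0\quad\text{on}\quad\{g\ge0\}\cap B(r/4).$$

*Proof.* Put $\tau=4/r$ and choose $\Lambda$ so large that

$$\Lambda\sigma>1+\tau,\qquad \Lambda\sigma>7+\sqrt{2(1+\tau+\Lambda M)}. \tag{2.2}$$

Let $F_2(y)=\langle F''(0)y,y\rangle/2$. Since $F''(0)$ is positive semidefinite and has norm at most one, $\|F''(0)y\|^2\le2F_2(y)$. Taylor's formula therefore gives, on $B^o(r)$,

$$F(y)\ge-\|y\|^3,\qquad \|F'(y)\|\le\sqrt{2F_2(y)}+\|y\|^2, \tag{2.3}$$

$$EF(y)\le-F_2(y)+\|y\|^4,\qquad Eg(y)\le M\|y\|^4. \tag{2.4}$$

Set $H=F+\Lambda g$. Suppose that $y_0\in B(r/4)$, $g(y_0)\ge0$ and $H(y_0)<0$. On the set $D=\{y:0<\|y\|\le r/2,\ g(y)\ge0\}$ define

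$$\Psi(y)=\frac{H(y)}{\|y\|^3}-\epsilon\ln\|y\|,$$

where $\epsilon\in(0,1)$ is so small that $\Psi(y_0)<0$. Put $\Psi=\infty$ outside $D$. By (2.3), $\Psi\ge-1$ and $\Psi(y)\to\infty$ as $y\to0$. Hence $\Psi$ is lower semicontinuous on $X$. Ekeland's principle [6] provides a point $y$ such that

$$\Psi(y)+\tau\|y-y_0\|\le\Psi(y_0),\qquad \Psi(y')\ge\Psi(y)-\tau\|y'-y\|\quad(y'\in X).$$

The first inequality gives $y\in D$, $\|y-y_0\|<r/4$ and $H(y)<0$. In particular $g(y)\ne0$. Thus $y$ is an interior point of $D$ and $\|\Psi'(y)\|\le\tau$. With $t=\|y\|$ we have

$$\Psi'(y)=t^{-3}H'(y)-3t^{-5}H(y)\,y-\epsilon t^{-2}y. \tag{2.5}$$

Since $-t^3\le H(y)<0$ and $\tau t\le2$, it follows that

$$\|H'(y)\|\le6t^2. \tag{2.6}$$

Taking the inner product of (2.5) with $y$ gives $EH(y)\ge-\tau t^4$. By (2.4),

$$0\le F_2(y)\le(1+\tau)t^4+\Lambda Eg(y). \tag{2.7}$$

In view of (2.2), this excludes the second alternative in (2.1). Hence $\|g'(y)\|\ge\sigma t^2$. Relations (2.4) and (2.7) also give $F_2(y)\le(1+\tau+\Lambda M)t^4$. Now (2.3) and (2.6) yield

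$$\Lambda\sigma t^2\le\|H'(y)\|+\|F'(y)\|\le\Big(7+\sqrt{2(1+\tau+\Lambda M)}\Big)t^2,$$

contrary to (2.2). □

## 3. Proof of Theorem 1.1

Write $y=x+z$ with $x\in N$ and $z\in Z$. The letter $K$ denotes constants which may change from line to line. They may depend on $g$ and $r$, but not on the cost.

**Step 1: normalization.** The map $\Phi(x+z)=x+z+\omega(x)$ and its inverse are continuous polynomial maps, with $\Phi(0)=0$ and $\Phi'(0)=I$. Composition with $\Phi$ therefore does not affect uniform exactness. The cubic term of $g\circ\Phi$ is $g_3(x+z)-\langle g_3'(x),z\rangle$. Its quartic term, restricted to $N$, is

$$g_4(x)+\langle g_3'(x),\omega(x)\rangle+g_2(\omega(x))=R(x).$$

Replacing $g$ with $g\circ\Phi$, we may assume that $g_3'=T'$ and $g_4=R$ on $N$. Then

$$g(x)=T(x)+R(x)+o(\|x\|^4),\qquad x\in N, \tag{3.1}$$

$$g'(y)=Az+T'(x)+O(\|z\|\|y\|+\|y\|^3), \tag{3.2}$$

$$Eg(y)=-g_2(z)+g_4(y)+o(\|y\|^4). \tag{3.3}$$

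We claim that (2.1) holds near $0$ with $\sigma=\kappa/2$. Let $y$ be small and $\|g'(y)\|<\kappa\|y\|^2/2$. Projecting (3.2) on $Z$ gives $\|z\|\le K\|y\|^2$, because $A|_Z$ is invertible. Projecting it on $N$ then gives $\|T'(x)\|<\kappa\|x\|^2$. By (B3), $R(x)\le-\kappa\|x\|^4$, and (3.3) yields $Eg(y)\le-\kappa\|y\|^4/2$. The same argument, with $z=0$, proves (2.1) for the restriction $g|_N$.

Fix $r\le1$ so small that $\|g\|_r<\infty$ and both versions of (2.1) hold in $B^o(r)$. We treat $(P_i)$ first. By scaling, it suffices to consider a cost with $\|f\|_r\le1$ and $f\ge0$ on $\{g\le0\}\cap B^o(r)$. Let $f_2$ be its quadratic term at $0$.

**Step 2: $f'(0)=0$.** Suppose that the form $\ell(v)=-\langle f'(0),v\rangle$ is nonzero on $N$. If $T(v)<0$, then $tv$ is feasible for small $t>0$, so $\ell(v)\le0$. Since $\{T<0\}$ is open, $\ell<0$ on this set. By oddness, $\ell>0$ on $\{T>0\}$. Thus $T$ vanishes on $\ker\ell$, and $T=\ell q$ with a continuous quadratic form $q\ge0$.

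By (B2) there are unit vectors $v_k\in N$ with $q(v_k)\to0$. We may assume that $\ell(v_k)\ge0$. Since $q\ge0$, we have $q'(v_k)\to0$ and hence $T'(v_k)\to0$. By (B3), $R(v_k)\le-\kappa$ for large $k$.

Choose $e\in N$ with $\ell(e)=1$ and put $x_k=tv_k+t^2e$. Then $q(x_k)\to t^4q(e)$, so $\limsup_k|T(x_k)|=O(t^5)$. For a sufficiently small fixed $t>0$, (3.1) gives $g(x_k)<0$ for all large $k$. On the other hand,

$$f(x_k)\le-\ell(x_k)+\tfrac12\|x_k\|^2\le-t^2+\tfrac12(t+t^2\|e\|)^2<0.$$

This contradiction shows that $\Pi_Nf'(0)=0$.

Now fix $v\in N$ with $T(v)<0$, and let $z\in Z$. The point $tv+t^{5/3}z$ is feasible for small $t>0$. The value of $f$ there is $t^{5/3}\langle f'(0),z\rangle+O(t^2)$. Hence $\langle f'(0),z\rangle\ge0$ for all $z\in Z$, and so $f'(0)=0$.

**Step 3: $f_2+\mu g_2\ge0$ on $X$, with $\mu\geq 0$ independent of $f$.** Step 2 and the feasibility of $tv$ give $f_2(v)\ge0$ whenever $T(v)<0$. Since $f_2$ is even and $\{T\ne0\}$ is dense in $N$, we have $f_2\ge0$ on $N$. Lemma 2.2, applied in $N$, now gives

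$$f(x)\ge-Kg(x)_+,\qquad x\in N\cap B(r/4). \tag{3.4}$$

Let $v\in N$ be a unit vector, $a=f_2(v)$ and $b=\Pi_Zf''(0)v$. We show that

$$\|b\|\le K\sqrt a. \tag{3.5}$$

We may assume that $b\neq0$ and, changing the sign of $v$, that $\eta=-T(v)\ge0$. Below $0<t\le t_0$, where $t_0$ is small and independent of $v$ and $f$. Put $m=\eta t^3+t^4$.

By (3.1) and (3.4), $f(-tv)\ge-Km$. Since $f(tv)+f(-tv)\le2at^2+t^4$, we obtain

$$f(tv)\le2at^2+Km.$$

By (B3) there is $u\in N$ with $\|u\|\le K$ and $\langle T'(v),u\rangle+R(v)\le-\kappa$: take $u=0$ or a multiple of $T'(v)$. Put $x=tv+t^2u$. Estimate (2.3) for $f|_N$ gives $\|\Pi_Nf'(tv)\|\le t\sqrt{2a}+t^2$. Together with (3.1) and the preceding bound, this yields

$$g(x)\le-\kappa m/2,\qquad f(x)\le K(at^2+m). \tag{3.6}$$

Let $z=-\delta\sqrt m\,b/\|b\|$ with $0<\delta\le1$. Since $\|g'(x)\|\le Kt^2\le K\sqrt m$, we have

$$g(x+z)\le-\kappa m/2+K\delta m.$$

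Fix $\delta$, independently of $v,t,f$, so that the right-hand side is negative. Using $f'(x)=tf''(0)v+O(t^2)$ and (3.6), we find

$$0\le f(x+z)\le K(at^2+m)-\delta t\sqrt m\,\|b\|.$$

Thus $\|b\|\le K(a/s+s)$, where $s=\sqrt m/t=\sqrt{\eta t+t^2}$. As $t$ ranges over $(0,t_0]$, the number $s$ takes every value in $(0,t_0]$. If $a=0$, let $s\to0$. Otherwise take $s=\min\{\sqrt a,t_0\}$ and recall that $a\le1$. This proves (3.5).

Consequently, for all $x\in N$ and $z\in Z$,

$$f_2(x+z)\ge f_2(x)-K\sqrt{f_2(x)}\,\|z\|-\|z\|^2\ge-K\|z\|^2\ge-\mu g_2(z).$$

**Step 4: conclusion.** The function $F=(f+\mu g)/(1+\mu\|g\|_r)$ satisfies the hypotheses of Lemma 2.2 in $X$. Hence $f+Kg\ge0$ on $\{g\ge0\}\cap B(r/4)$. This proves the theorem for $(P_i)$.

Finally, let $A\ne0$, $\|f\|_r\le1$ and $f\ge0$ on $\{g=0\}\cap B^o(r)$. Apply Lemma 2.1 to $-g$. It gives $\Lambda_1$ and $r'$, independent of $f$, such that $f-\Lambda_1g\ge0$ on $\{g\le0\}\cap B(r')$. The result for $(P_i)$, applied to the cost $f-\Lambda_1g$, gives $f+K|g|\ge0$ on a ball independent of $f$. □

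## 4. Proof of Theorem 1.2

Sufficiency in assertions 1 and 2 is Theorem 1.1. It remains to construct counterexamples.

By the implicit function theorem, the equation $\Pi_Zg'(x+\zeta(x))=0$ defines a $C^5$ map $\zeta$ from a neighborhood of $0$ in $N$ into $Z$, with $\zeta(x)=\omega(x)+O(\|x\|^3)$. Put $\rho(x)=g(x+\zeta(x))$. Since $\rho'(x)=\Pi_Ng'(x+\zeta(x))$, the function $\rho$ is $C^6$. Its Taylor expansion is

$$\rho=T+R+\rho_5+\rho_6+o(\|x\|^6), \tag{4.1}$$

where $\rho_j$ is a form of degree $j$. As $g$ is strongly convex in $z$ near $0$, there is $\alpha>0$ such that, locally,

$$g(x+z)\ge\rho(x)+\alpha\|z-\zeta(x)\|^2. \tag{4.2}$$

We regard functions on $N$ as functions on $X$ which do not depend on $z$. Suppose that such a function vanishes at $0$ and, near $0$, is negative only where $\rho>0$. By (4.2), $0$ is then a local solution of both problems. Moreover $p(x+\zeta(x))=\rho(x)$ whenever $\rho(x)>0$.

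**Case 1: (B2) fails.** If $T=0$, then $Z\ne\{0\}$ by assumption. By (4.1) and (4.2), $\|z\|\le K\|x\|^2$ on $\{g\le0\}$ near $0$. Take $f=K\|x\|^2+\langle e,z\rangle$ with a unit vector $e\in Z$.

If $T=\ell q$ as in (B2) with $\ell\ne0$, then $\ell(x)\le K\|x\|^2$ on $\{\rho\le0\}$ near $0$. Take $f=K\|x\|^2-\ell(x)$.

In both cases $0$ is a local solution and $f'(0)\ne0$. Since $p(y)=O(\|y\|^2)$, no penalty coefficient is exact.

Suppose next that (B2) holds and (B3) fails. Then $T\ne0$, and there are unit vectors $v_k\in N$ with

$$T'(v_k)\to0,\qquad R(v_k)\to R_*\ge0.$$

By Euler's identity, $|T(v_k)|\le\|T'(v_k)\|$. If $\dim N<\infty$, compactness allows us to take this sequence constant. Write $x=tv_k+u$ with $u\perp v_k$. In Cases 2 and 3, $k$ is large, and the small radius $r$ and the constants do not depend on $k$.

**Case 2: $R_*>0$.** Put $t_k=\|T'(v_k)\|^{1/2}$. If $t_k<t\le r$ and $\|u\|^2\le\epsilon t^3$ with $\epsilon\le1$, then (4.1) gives

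$$|\rho(x)-R(v_k)t^4|\le K(\epsilon+t^{1/2})t^4.$$

For small $\epsilon$ and $r$, it follows that $0<\rho(x)\le Kt^4$ at these points. Define

$$f_k(x)=\|u\|^2-\epsilon t^2(t-t_k).$$

In $B^o(r)$ this function is negative only where $\rho>0$. For $2t_k<t\le r$ we have

$$f_k(tv_k)\le-\epsilon t^3/2,\qquad0<\rho(tv_k)\le Kt^4. \tag{4.3}$$

**Case 3: $R_*=0$.** Uniformly in $k$ and in bounded $w\in N$ with $w\perp v_k$,

$$\rho(tv_k+t^2w)=t^3T(v_k)+t^4\big(\langle T'(v_k),w\rangle+R(v_k)\big)+t^5P_k(w)+t^6Q_k(w)+o(t^6), \tag{4.4}$$

where

$$P_k(w)=\tfrac12\langle T''(v_k)w,w\rangle+\langle R'(v_k),w\rangle+\rho_5(v_k),$$

$$Q_k(w)=T(w)+\tfrac12\langle R''(v_k)w,w\rangle+\langle\rho_5'(v_k),w\rangle+\rho_6(v_k).$$

Let $\pi_k$ be the supremum of $|P_k(w)|$ over $w\perp v_k$, $\|w\|\le1$. Passing to a subsequence, assume that $\pi_k\to\pi_*$.

If $\pi_*>0$, choose $w_k\perp v_k$ with $\|w_k\|\le1$ and $P_k(w_k)\ge\pi_*/2$. This is possible because replacing $v_k$ with $-v_k$ changes the sign of $P_k$. Put $t_k=(\|T'(v_k)\|+|R(v_k)|)^{1/4}$. For $t>t_k$ the first two terms of (4.4) are $O(t^7)$.

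If $\pi_*=0$, fix $e\in N$ with $T(e)>0$ and put $e_k=e-\langle e,v_k\rangle v_k$. The quadratic part of $P_k$ tends to zero uniformly on the unit ball of $v_k^\perp$. Expanding $T(e)$ therefore shows that $T(e_k)\to T(e)$. Hence $w_k=Le_k$ satisfies $Q_k(w_k)\ge1$ for a sufficiently large fixed $L$. Put $t_k=(\|T'(v_k)\|+|R(v_k)|+\pi_k)^{1/4}$. For $t>t_k$ the first three terms of (4.4) are $O(t^7)$.

In both situations the vectors $w_k$ are bounded, and $P_k,Q_k$ are uniformly Lipschitz on bounded sets. For small $r$ we conclude that

$$0<\rho(tv_k+t^2w)\le Kt^5\quad\text{if }\ t_k<t\le r,\ \ w\perp v_k,\ \ \|w-w_k\|\le t^{1/4}.$$

Therefore the $C^4$ function

$$f_k(x)=\|u-t^2w_k\|^2-(t-t_k)_+^{9/2}$$

is negative in $B^o(r)$ only where $\rho>0$. For $2t_k<t\le r$ we have

$$f_k(tv_k+t^2w_k)\le-(t/2)^{9/2},\qquad0<\rho(tv_k+t^2w_k)\le Kt^5. \tag{4.5}$$

**Proof of assertions 1–3.** In Cases 2 and 3 the norms $\|f_k\|_r$ are bounded, $f_k(0)=0$ and $t_k\to0$. Taking $t=2t_k+1/k$ in (4.3) or (4.5), we obtain points $y_k\to0$ with $f_k(y_k)/p(y_k)\to-\infty$. Together with Case 1, this proves assertion 1.

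If the sequence $v_k$ is constant, then $t_k=0$ and $f_k$ can be chosen independent of $k$. This single $C^4$ cost has no exact penalty, which proves assertion 2. The costs in Cases 1 and 2 are polynomials of degree at most three, which proves assertion 3.

**Proof of assertion 4.** By Case 1 we may assume (B2). We claim that there are $v,e\in N$ with

$$v\ne0,\qquad T(v)=0,\qquad\langle T'(v),e\rangle=0,\qquad T(e)>0. \tag{4.6}$$

Suppose not. Then at every zero $v\neq0$ of $T$ we have $T'(v)\ne0$, and $T$ vanishes on the hyperplane $T'(v)^\perp$, which contains $v$. Such zeros exist because $T$ is odd and the unit sphere is connected. Since $\dim N\ge3$, two distinct hyperplanes of this kind would have a common nonzero point, at which $T'$ would vanish. Thus the zero set of $T$ is a single hyperplane $\ker\ell$, and $T=\ell q$.

The form $q$ has no zeros outside $\ker\ell$. It has none in $\ker\ell\setminus\{0\}$ either, because $T'\ne0$ there. Hence $q$ is definite, contrary to (B2). This proves (4.6).

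Write $x=tv+se+u$ with $u\perp v,e$. By (4.6), $T(tv+se)=a_1ts^2+a_2s^3$ with $a_2>0$. Changing the sign of $v$, we may assume that $a_1\ge0$. Let $\chi:R^1\to[0,1]$ be smooth, equal to $1$ near $0$ and supported in $(-1,1)$. Put

$$f(x)=\|u\|^2-t^{21/10}(s-t^{6/5})\chi(s/t)\quad\text{for }t>0,$$

and $f(x)=\|u\|^2$ for $t\le0$. The second term is a sum of two functions of $(t,s)$ which are smooth outside the origin and positively homogeneous of degree greater than three. Hence $f\in C^3$.

If $x$ is small and $f(x)<0$, then $t^{6/5}<s<t$ and $\|u\|^2<t^{21/10}s$. Therefore $t^2\|u\|\le t^{1/20}s^3$ and $t^4\le t^{2/5}s^3$, so that

$$\rho(x)\ge a_2s^3-K(t^2\|u\|+t^4)>0.$$

Thus $0$ is a local solution. For $u=0$, $s=2t^{6/5}$ and small $t>0$, we have $f=-t^{33/10}$ and $\rho=O(t^{34/10})$. So no penalty coefficient is exact. □

## 5. Proofs of Theorems 1.3–1.5

*Proof of Theorem 1.3.* If $g'(0)\ne0$, then moving from $y$ parallel to $g'(0)$ we reach a feasible point within distance $Kp(y)$. This gives exactness for Lipschitz costs. If $g'(0)=0$, Lemma 2.1 covers the inequality when $g''(0)$ has a negative eigenvalue. Applied to $g$ and $-g$, it covers the equality when $g''(0)$ is indefinite.

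Theorem 1.2 covers all other cases except the equality with $g'(0)=0$ and $g''(0)=0$. We show that this constraint is not exact for $C^4$ costs.

Suppose first that $g_3$ or $g_4$ is nonzero. Let $g_j$ be the first nonzero one, and choose a unit vector $v$ with $g_j(v)\ne0$. Write $y=tv+u$ with $u\perp v$. For small $\epsilon>0$, the function $g$ has no zeros near $0$ in the cone $\|u\|^2<\epsilon t^2$. Hence $0$ is a local solution for $f=\|u\|^2-\epsilon t^2$. This cost has no exact penalty, since $g(tv)=O(|t|^3)$.

If $g_3=g_4=0$, then $g^{(j)}(y)=O(\|y\|^{5-j})$ for $j\le5$. The costs $\pm g(y)\|y\|^{-1/2}$, extended by zero at the origin, are therefore $C^4$ and vanish on $\{g=0\}$. Since $g$ takes nonzero values arbitrarily near $0$, one of them has no exact penalty. □

*Proof of Theorem 1.4.* Condition (B3) follows from compactness of the unit sphere of $N$. If $T=\ell q$, then $\ell$ and $q$ have a common nonzero complex zero, because $\dim N\ge3$. It is a critical point of $T$, contrary to the hypothesis. Thus (B2) holds. □

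*Proof of Theorem 1.5.* The limit of any convergent sequence as in (a) is a solution. Near each solution, $f+\lambda p\ge\theta$ for some $\lambda$. This is clear if the constraint is inactive. Otherwise it follows from (b), by Theorem 1.1 or by the first paragraph of the proof of Theorem 1.3, whose arguments are valid in any Hilbert space.

There is $\Lambda>0$ such that $f+\Lambda p\ge\theta$ on $X$. Indeed, otherwise there are points $x_k$ with $f(x_k)+kp(x_k)<\theta$. Since $f$ is bounded from below, $p(x_k)\to0$. By (a), a subsequence converges to a solution, contradicting the local inequality.

Put $\Lambda_0=\Lambda+1$. For $\lambda\ge\Lambda_0$ we have $\inf(f+\lambda p)=\theta$. Moreover, $f(x)+\lambda p(x)\le\theta+\delta$ implies $p(x)\le\delta$ and $f(x)\le\theta+\delta$. By (a), for sufficiently small $\delta$ all such points lie within distance $\epsilon$ of a solution. □

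## References

[1] M. E. Abbasov, *The unified separation condition: a geometric constraint qualification for smooth and nonsmooth optimization*, arXiv:2609.16981.

[2] E. R. Avakov, A. V. Arutyunov and A. F. Izmailov, *Exact penalties for optimization problems with 2-regular equality constraints*, Zh. Vychisl. Mat. Mat. Fiz., **48** (2008), 365–372.

[3] J. V. Burke, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim., **29** (1991), 968–998.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] M. V. Dolgopolik, *A unifying theory of exactness of linear penalty functions*, Optimization, **65** (2016), 1167–1202.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., **47** (1974), 324–353.

[7] I. I. Eremin, *The penalty method in convex programming*, Soviet Math. Dokl., **8** (1966), 459–462.

[8] J. F. Fernando, *Positive semidefinite germs in real analytic surfaces*, Math. Ann., **322** (2002), 49–67.

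[9] J. F. Fernando, J. M. Ruiz and C. Scheiderer, *Sums of squares in real rings*, Trans. Amer. Math. Soc., **356** (2004), 2663–2684.

[10] L. Jiao, T.-S. Pham and N. V. Tuyen, *Exact penalty functions in optimization with unbounded constraint sets*, arXiv:2507.03424.

[11] J. M. Ruiz, *Sums of two squares in analytic rings*, Math. Z., **230** (1999), 317–328.

[12] W. I. Zangwill, *Nonlinear programming via penalty functions*, Management Sci., **13** (1967), 344–358.

[13] A. J. Zaslavski, *Existence of exact penalty for constrained optimization problems in Hilbert spaces*, Nonlinear Anal., **67** (2007), 238–251.

[14] A. J. Zaslavski, *Sufficient conditions for the exact penalty property of constrained minimization in Hilbert spaces*, Nonlinear Funct. Anal. Appl., **13** (2008), 503–514.
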